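\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}

\title{An Elementary Existence Proof for BAR Nash Equilibrium in Compact, Continuous, Quasi-Concave Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the existence theorem of Reynouard, Laraki and Gorelkina for BAR Nash Equilibrium (BARNE). Suppose the strategy space is a compact convex subset of a topological vector space, and the rational agents' payoffs are continuous and concave in their own strategy. Then a BARNE exists, and it can be chosen symmetric if the game is symmetric. We obtain both assertions from one argument, in which quasi-concavity suffices. No equilibrium existence theorem is invoked, nor the theorems of Kakutani or Brouwer, nor Sperner's lemma. The proof needs only an approximate fixed point of a bounded continuous map of $\R^d$, which we derive in a few lines of calculus.
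\end{abstract}

\section{Introduction}

The participants in a distributed protocol may be faulty, obedient or self-interested. These are the \emph{Byzantine}, \emph{Altruistic} and \emph{Rational} types of the BAR model \cite{BAR}. For this setting, Reynouard, Laraki and Gorelkina \cite{RLG} defined the BAR Nash Equilibrium (BARNE), in which each rational agent maximizes the payoff she can guarantee against the Byzantine agents. Their main theorem states that a BARNE exists in compact, continuous, own-strategy concave games, and that a symmetric one exists when such a game is symmetric.

Their proof passes to worst-case payoffs and then quotes two existence results. The general case uses a form of the Nash--Glicksberg theorem \cite[Theorem 4.7.2]{LRS}. The symmetric case uses a best-reply correspondence and a theorem of Reny \cite[Theorem 4.1]{Reny}, or a Kakutani-type theorem when the space is locally convex and Hausdorff. The difficulty lies in the quoted results.

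The simplest way we know to complete the proof from the literature is the argument of Nikaido and Isoda \cite{NI}, which reduces concave games to Brouwer's theorem.\footnote{Fan's minimax inequality \cite{Fan72} is the abstract form of that argument. In Euclidean spaces, Geanakoplos \cite{Gea} gives another short reduction to Brouwer's theorem. For finite games, Lyu and Li \cite{LL} recently formalized a complete combinatorial route, through Scarf's theorem and Brouwer's theorem on products of simplices.} That theorem in turn has a short analytic proof due to Milnor and Rogers \cite{Milnor,Rogers}. Much of the remaining work is caused by boundaries: one must build a smooth retraction of a ball onto its sphere, show that certain maps cover the ball, and transfer the fixed point property from balls to polytopes.

We avoid these steps by working with \emph{scores}. Each rational agent assigns a real score to finitely many strategies and plays an average of those with nearly top score. If the scores nearly equal the resulting payoffs, the agents nearly best-reply. Scores range over all of $\R^d$, so there is no boundary condition to respect, and an approximate solution is enough.

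The ingredients have precedents. The passage to worst-case payoffs is that of \cite{RLG} and is standard in robust games \cite{AB}. Reducing to finitely many deviations by compactness goes back to \cite{NI,Fan61}. Turning payoff vectors continuously into strategies is the idea behind quantal response \cite{MP}, and fixed points in a space of payoff vectors appear in \cite{GPS}. Identity \eqref{eq:cov} below for non-injective maps, and its use for Brouwer's theorem, are found in B\'aez-Duarte \cite{BD} and Lax \cite{Lax}, who prove it by Stokes' theorem or integration by parts. We prove it instead with Milnor's observation that an integral can be polynomial in a deformation parameter \cite{Milnor,Rogers,Krylov}, applied to all polynomial integrands rather than to the volume alone.

\paragraph{Our contributions}
The contribution is the proof.\footnote{The quasi-concave statement is not claimed as new. After the passage to worst-case payoffs, it also follows from known existence theorems; see \cite{Fan66,Reny}.}
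\begin{itemize}
  \item We reduce both parts of the existence theorem of \cite{RLG} to one approximate fixed point in score space. The reduction uses no correspondence and no sum of payoffs. It needs neither local convexity nor the Hausdorff property.
  \item We prove that this approximate fixed point exists without a retraction, a triangulation or an integration by parts.
\end{itemize}

\section{BAR Model and Existence of Equilibria}

\subsection{Model Primitives}

Let $N=\{1,\dots,n\}$ be the set of agents, $T$ their common strategy space, $\tau\in T$ the prescribed protocol, and $u_i\colon T^n\to\R$ the payoff of agent $i$. For $I\subseteq N$, we write $s_I\in T^I$ for a profile of the agents in $I$, and $\sigma^I$ for the profile in which they all play $\sigma$. A real function on a convex set is \emph{quasi-concave} if, for every $c$, the set where it is at least $c$ is convex. Concave functions are quasi-concave.

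The game is \emph{symmetric} if $u_i(s_1,\dots,s_n)=u_{\pi(i)}(s_{\pi(1)},\dots,s_{\pi(n)})$ for all $i$, all $s$ and every transposition $\pi$ of $N$.\footnote{In \cite{RLG} this identity is required for all permutations, so games that are symmetric there are symmetric here.} Composing transpositions gives, for every permutation $\pi$,
\begin{equation}\label{eq:sym}
  u_{\pi(i)}(s')=u_i(s)\qquad\text{whenever } s'_{\pi(j)}=s_j \text{ for all } j\in N.
\end{equation}

The agents are partitioned into a set $F$ of Byzantine agents, who may play anything, a set $G$ of rational agents, and a set $H=N\setminus(F\cup G)$ of honest agents, who play $\tau$.

\subsection{BAR-Nash Equilibrium}

\begin{definition}[\cite{RLG}]
A profile $s^*\in T^G$ is a \textbf{BARNE at $(F,G)$} if, for every $i\in G$, the strategy $s_i^*$ maximizes
\[
  t\in T\ \longmapsto\ \min_{z\in T^F}u_i\bigl(z,\,t,\,s^*_{G\setminus\{i\}},\,\tau^H\bigr),
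\]
where $z$ is played by $F$ and $t$ by $i$. A strategy $\sigma\in T$ is a \textbf{symmetric BARNE at $(f,g)$} if $\sigma^{G'}$ is a BARNE at $(F',G')$ for all disjoint $F',G'\subseteq N$ with $|F'|=f$ and $|G'|=g$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $F,G\subseteq N$ be disjoint. Assume that (1) $T$ is a compact convex subset of a topological vector space. Assume also that, for each $i\in G$ and on the profiles with $s_H=\tau^H$, the payoff $u_i$ is (2) continuous and (3) quasi-concave in $s_i$. Then:
\begin{enumerate}
  \item[(a)] there is a BARNE at $(F,G)$;
  \item[(b)] if the game is symmetric, there is a symmetric BARNE at $(|F|,|G|)$.
\end{enumerate}
\end{theorem}

In a symmetric game, if (2) and (3) hold on all of $T^n$ for one agent, then by \eqref{eq:sym} they hold for all agents. Part (b) then gives a symmetric BARNE at \emph{every} $(f,g)$ with $f+g\le n$. Thus Theorem~\ref{thm:main} contains the whole of \cite[Theorem 1]{RLG}.

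The proof uses one lemma, established in the next subsection. We write $|\cdot|$ for the maximum norm on $\R^d$, and $x^+=\max(x,0)$.

\begin{lemma}\label{lem:fp}
If $\Phi\colon\R^d\to\R^d$ is continuous and bounded, then for every $\varepsilon>0$ there is $y\in\R^d$ with $|y-\Phi(y)|<\varepsilon$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $G$ is empty there is nothing to prove.

\emph{Worst-case payoffs.} For (a), let $I=G$, and for $i\in I$, $t\in T$ and $s\in T^I$ put
\[
  w_i(t,s)=\min_{z\in T^F}u_i\bigl(z,\,t,\,s_{G\setminus\{i\}},\,\tau^H\bigr).
\]
For (b), let $I=\{i\}$ for one $i\in G$, and use the same formula with every agent of $G\setminus\{i\}$ playing $s_i$. By \eqref{eq:sym}, this function is the same for all choices of $F$, $G$ and $i\in G$ with the given cardinalities. In both cases, it therefore suffices to find $s\in T^I$ such that
\begin{equation}\label{eq:goal}
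  w_i(s_i,s)\ge w_i(t,s)\qquad\text{for all } i\in I,\ t\in T.
\end{equation}

The minimum is attained because $T^F$ is compact. The set $\{w_i<c\}$ is a union, over $z$, of open sets, and $\{w_i>c\}$ is open by the tube lemma.\footnote{If $Z$ is compact and $U\subseteq Z\times X$ is open, then $\{x: Z\times\{x\}\subseteq U\}$ is open. To see this, cover $Z\times\{x\}$ by finitely many open boxes inside $U$ and intersect their second factors.} So $w_i$ is continuous, and hence bounded. It is quasi-concave in $t$, since $\{t: w_i(t,s)\ge c\}$ is an intersection, over $z$, of convex sets.

\emph{Scores.} Fix $\varepsilon>0$ and a nonempty finite set $A\subseteq T$. Given scores $y=(y_{i,a})\in\R^{I\times A}$, let agent $i$ play
\[
  s_i(y)=\frac{\sum_{a\in A}p_{i,a}\,a}{\sum_{a\in A}p_{i,a}}\in T,
  \qquad\text{where}\quad
  p_{i,a}=\Bigl(y_{i,a}-\max_{t\in A}y_{i,t}+\varepsilon\Bigr)^+ .
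\]
The denominator is at least $\varepsilon$, so $s(y)$ is continuous in $y$. Apply Lemma~\ref{lem:fp} to the bounded continuous map $\Phi_{i,a}(y)=w_i(a,s(y))$, and let $s=s(y)$ for the resulting $y$. Whenever $p_{i,a}>0$ and $t\in A$,
\[
  w_i(a,s)\;>\;y_{i,a}-\varepsilon\;>\;y_{i,t}-2\varepsilon\;>\;w_i(t,s)-3\varepsilon .
\]
Since $s_i$ is a convex combination of such strategies $a$, quasi-concavity gives
\begin{equation}\label{eq:approx}
  w_i(s_i,s)\ge w_i(t,s)-3\varepsilon\qquad\text{for all } i\in I,\ t\in A.
\end{equation}

\emph{Compactness.} The set $K(A,\varepsilon)$ of all $s\in T^I$ satisfying \eqref{eq:approx} is closed, and we have shown that it is nonempty. Finitely many of these sets always have a common point: take the union of the $A$'s and the least $\varepsilon$. As $T^I$ is compact, some $s$ lies in all of them. This $s$ satisfies \eqref{eq:goal}.
\end{proof}

\begin{example}\label{ex:brouwer}
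Every proof of the theorem, even for concave payoffs, also proves Lemma~\ref{lem:fp}. Given $\Phi$, let $T$ be a closed cube containing its range. Consider the symmetric game with two rational agents and payoffs
\[
  u_1(s)=-|s_1-\Phi(s_2)|,\qquad u_2(s)=-|s_2-\Phi(s_1)|.
\]
These are continuous and own-strategy concave, and a symmetric BARNE at $(0,2)$ is a fixed point of $\Phi$. The same game derives Brouwer's theorem from Theorem~\ref{thm:main}. This is why we prove the lemma rather than deduce it from Brouwer's theorem.
\end{example}

\subsection{The Approximate Fixed Point}

We use three facts from a first course in analysis.
\begin{itemize}
  \item \emph{Weierstrass approximation.} A continuous real function on a compact subset of $\R^d$ is a uniform limit of polynomials.
  \item \emph{Contraction principle.} A map of $\R^d$ to itself with Lipschitz constant less than $1$ has exactly one fixed point.
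  \item \emph{Change of variables.} If $\Theta$ is a $C^1$ \emph{bijection} of $\R^d$ with $\det D\Theta>0$ everywhere, then $\int_B (P\circ\Theta)\det D\Theta=\int_{\Theta(B)}P$ for every closed cube $B$ and every continuous $P\colon\R^d\to\R$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:fp}]
Put $\delta=\varepsilon/2$, $R=\sup|\Phi|+\varepsilon$ and $B=\{y:|y|\le R+1\}$. Choose a polynomial map $q$ with $|q-\Phi|<\delta$ on $B$. Choose a $C^1$ function $\chi\colon\R^d\to[0,1]$ that equals $1$ for $|y|\le R$ and $0$ outside $B$. Let $\Psi=\chi q$, so that $|\Psi|\le R-\delta$ everywhere. It suffices to find $y$ with $|y-\Psi(y)|<\delta$. Indeed, then $|y|<R$, so $\Psi(y)=q(y)$ and $|y-\Phi(y)|<2\delta$.

Let $\Theta_\lambda(y)=y-\lambda\Psi(y)$. Since $D\Psi$ is bounded, for all small $\lambda>0$ the map $\lambda\Psi$ is a contraction and $\det D\Theta_\lambda>0$ everywhere. For such $\lambda$, the equation $y=x+\lambda\Psi(y)$ has exactly one solution for each $x$, so $\Theta_\lambda$ is a bijection of $\R^d$. It fixes every point outside $B$, so it maps $B$ onto $B$. Hence, for all small $\lambda>0$ and all continuous $P$,
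\begin{equation}\label{eq:cov}
  \int_B P\bigl(y-\lambda\Psi(y)\bigr)\,\det\bigl(\mathrm{Id}-\lambda D\Psi(y)\bigr)\,dy=\int_B P(x)\,dx .
\end{equation}

If $P$ is a polynomial, the left side is a polynomial in $\lambda$. It is constant on an interval, so \eqref{eq:cov} holds at $\lambda=1$ too. By uniform approximation on the compact set $B\cup\Theta_1(B)$, it then holds at $\lambda=1$ for every continuous $P$. Take $P(x)=(\delta-|x|)^+$. The right side is positive, so $P(y-\Psi(y))\neq0$ for some $y\in B$. That is, $|y-\Psi(y)|<\delta$.
\end{proof}

\section{Comparing with Previous Proofs}

The proof in \cite{RLG} is brief because it quotes equilibrium existence theorems. A fair comparison is therefore with the complete classical route described in the introduction: worst-case payoffs, then Nikaido--Isoda, then Milnor--Rogers. Table~\ref{tab:compare} lists the steps of both proofs.

\begin{table}[ht]
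\centering
\caption{Steps of the two complete proofs}
\label{tab:compare}
\smallskip
\begin{tabular}{l||c|c}
  & classical & this paper\\ \hline
  worst-case payoffs & \checkmark & \checkmark\\
  compactness and averages of finitely many strategies & \checkmark & \checkmark\\
  Weierstrass approximation & \checkmark & \checkmark\\
  an integral that is polynomial in a parameter & \checkmark & \checkmark\\ \hline
  summing the agents' payoffs into one function & \checkmark & \\
  constructing a retraction and checking it is $C^1$ & \checkmark & \\
  showing that its Jacobian determinant vanishes & \checkmark & \\
  connectedness argument for covering the ball & \checkmark & \\
  passing from approximate to exact fixed points & \checkmark & \\
  transferring fixed points from balls to polytopes & \checkmark & \\ \hline
  a cutoff $\chi$ and the contraction principle & & \checkmark\\
  a test function $P$ & & \checkmark
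\end{tabular}
\end{table}

The savings have two sources. First, scores are unconstrained and payoffs are bounded, so the map can be cut off far away at no cost. The deformation $\Theta_\lambda$ is then the identity outside a cube, and its bijectivity takes one line. Second, the test function locates the approximate fixed point directly. The volume alone, which is the case $P=1$ of \eqref{eq:cov}, does not detect a small hole in the image. The classical proof needs the retraction to enlarge that hole to the whole open ball.

The simplification concerns the proof as a whole. If Brouwer's theorem is granted, Lemma~\ref{lem:fp} is immediate, and what remains is about as long as the argument of Nikaido and Isoda. It still covers more games, because their sum of payoffs preserves concavity but not quasi-concavity.

\section{Conclusion}

For compact convex strategy spaces and continuous, own-strategy quasi-concave payoffs, the existence of a BARNE follows from a scoring rule, one integral identity and compactness. In a symmetric game, giving all rational agents the same scores yields a symmetric BARNE by the same argument. The proof establishes existence only. It does not compute an equilibrium, and it makes no claim about the locally and globally stable refinements of \cite{RLG}.

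\end{document}
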